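\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sx}{\mathcal{S}_x}
\newcommand{\Cf}{\mathcal{C}_{\mathrm{full}}}
\newcommand{\zeq}{z^{\mathrm{eq}}}
\newcommand{\zp}{z^{\mathrm{eq}}_{\pi}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\frs}{f_{\mathrm{rs}}}
\newcommand{\gbl}{g_{\mathrm{bl}}}
\newcommand{\T}{^\top}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\stend}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Safety of Singularly Perturbed Interconnections:\\ A Short Proof via Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

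\begin{document}

\maketitle

\begin{abstract}
Control Barrier Functions (CBFs) are often designed on a reduced-order model that ignores the fast part of a system. Di Gregorio, Carnevale, and Notarstefano justified this practice for Lipschitz slow--fast systems with a continuously differentiable equilibrium map and a differentiable Lipschitz policy. They assume a reduced-order CBF with a compact zero-superlevel set and a positive margin, and a Lyapunov function with quadratic bounds for the fast dynamics. Their theorem states that the difference of the two functions defines a forward invariant set once the timescales are far enough apart. We give a simpler proof under the same assumptions. It consists of one inequality, one maximum over a compact set, and a first-exit argument. The resulting threshold on the timescale parameter is never smaller than the original one, and it is exact in a planar example. The proof also covers locally Lipschitz dynamics and strict, radially unbounded Lyapunov functions without quadratic bounds.
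\end{abstract}

\section{Introduction}

A safety requirement for a control system is usually met by making a set of admissible states forward invariant. Control Barrier Functions (CBFs) reduce this task to a pointwise inequality~\cite{ames}. They are hard to construct in high dimension, so one often designs them on a reduced-order model and then transfers the guarantee to the full system (see the survey~\cite{survey}).

A common way to make the transfer is to subtract a Lyapunov function of the neglected dynamics from the reduced-order CBF. This construction appears in model-free safe control~\cite{molnar}, in safe backstepping~\cite{taylor}, and in synthesis with simulation functions~\cite{cohen}. A categorical account is given in~\cite{morphisms}.

A related line of work exploits timescale separation. Local safety filters for networks are designed in this way in~\cite{dallanese}, and uncertain singularly perturbed systems are studied through input-to-state stability in~\cite{kk}. Our subject is the theorem of Di Gregorio, Carnevale, and Notarstefano~\cite[Thm.~1]{source}. It starts from a reduced-order CBF $h$ with a positive margin and a compact zero-superlevel set, and from a Lyapunov function $U$ certifying exponential stability of the fast subsystem. Under the regularity conditions of Section~\ref{sec:problem}, it shows that $\{h-U\ge0\}$ is forward invariant for every small enough value of the timescale parameter $\epsilon$. The extended version~\cite{extended} states a result for a different, $\epsilon$-dependent family of sets, with a continuously differentiable policy and Lyapunov function. We refer to~\cite{extended} for its statement only, and compare our proof with that of~\cite{source}, the only one we know for the set $\{h-U\ge0\}$.

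That proof bounds each coupling term by Lipschitz estimates. It then divides the fast decay between two error terms, minimizes a quadratic, restricts $\epsilon$ three times, and applies a CBF invariance theorem.

The contribution of this paper is a proof of the same theorem that needs none of these steps. With $V=h-U$ and $\alpha$ the class-$\cK_\infty$ function of the CBF, the quantity $\dot V+\alpha(V)$ is bounded below by a continuous function independent of $\epsilon$, plus a nonnegative term proportional to $1/\epsilon$. The first is positive wherever the second vanishes. On a compact set, their sum is therefore positive for small $\epsilon$, and this strict inequality directly prevents trajectories from leaving. The threshold obtained in this way is at least as large as the one in~\cite{source}.

The ingredients are classical. Domination on a compact set goes back to Finsler's lemma on quadratic forms~\cite{finsler}, and the device of maximizing a quotient is taken from Debreu's proof of that lemma~\cite{debreu}. Teel and Praly use a nonlinear version for high-gain semiglobal stabilization~\cite{teel}. The first-exit argument is the elementary, strict case of Nagumo's invariance criterion (see~\cite{blanchini}). The theorem, the function $V$, and the Cauchy--Schwarz bound that opens the proof come from~\cite{source}. What we add is the observation that these classical arguments replace the rest of the proof.

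Section~\ref{sec:prelim} collects the elementary facts we use, and Section~\ref{sec:problem} lists the assumptions. Section~\ref{sec:main} states the theorem and two by-products of its proof. Section~\ref{sec:example} works out an example. The proofs are in the Appendix.

\paragraph*{Notation}
We write $\R_+=[0,\infty)$ and use Euclidean and induced norms. The symbol $\nabla$ denotes the gradient of a scalar function and the Jacobian of a vector function. On a set that is not open, differentiability means the existence of a first-order expansion relative to that set. The class $\cK_\infty$ consists of the continuous, strictly increasing, unbounded functions $\R_+\to\R_+$ that vanish at zero.

\section{Preliminaries on Forward Invariance}
\label{sec:prelim}

We include existence for all times in the notion of invariance.
\begin{definition}
A set is \emph{forward invariant} for $\dot y=F(y)$ if, from each of its points, the solution is unique, exists on $\R_+$, and stays in the set. \stend
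\end{definition}

Two standard facts are used, only to make solutions well defined.
\begin{itemize}
\item[(F1)] A Lipschitz map from a subset of $\R^n$ to $\R^m$ has a Lipschitz extension to $\R^n$ (apply~\cite{mcshane} to each component).
\item[(F2)] If $F:\R^N\to\R^N$ is locally Lipschitz, then $\dot y=F(y)$ has a unique maximal solution from each initial point. If this solution stays in a compact set, it is defined on $\R_+$~\cite[Sec.~3.1]{khalil}.
\end{itemize}

In place of a CBF invariance theorem we use the following remark, which is immediate from $\varphi(T+s)=\varphi(T)+s\dot\varphi(T)+o(s)$.
\begin{lemma}\label{lem:sign}
Let $\varphi:[T,T')\to\R$ have a right derivative $\dot\varphi(T)$ at $T$. Suppose that $\varphi(T)>0$, or that $\varphi(T)=0$ and $\dot\varphi(T)>0$. Then $\varphi\ge0$ on $[T,T+\delta]$ for some $\delta>0$. \stend
\end{lemma}

\section{Safety under Timescale Separation: Problem Statement}
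\label{sec:problem}

The setting and the four assumptions below are those of~\cite{source}, with the same numbering. The system is
\begin{equation}\label{eq:system}
\dot x=f(x,z,u),\qquad \epsilon\dot z=g(z,x,u),
\end{equation}
with slow state $x\in\R^n$, fast state $z\in\R^p$, input $u\in\cU\subseteq\R^m$, and parameter $\epsilon>0$.
\begin{assumption}\label{ass:lip}
The map $f:\R^n\times\R^p\times\R^m\to\R^n$ is $L_f$-Lipschitz, and $g:\R^p\times\R^n\times\R^m\to\R^p$ is $L_g$-Lipschitz, with $L_f,L_g>0$. \stend
\end{assumption}

\subsection{Reduced-Order Model and Its Certificate}

Safety means that $x$ stays in a given set $\Sx\subseteq\R^n$. The reduced-order model is obtained by placing the fast state at an equilibrium.
\begin{assumption}\label{ass:eq}
A continuously differentiable map $\zeq:\Sx\times\cU\to\R^p$ satisfies $g(\zeq(x,u),x,u)=0$ on its domain. \stend
\end{assumption}
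The reduced vector field is $\frs(x,u):=f(x,\zeq(x,u),u)$. A policy is assumed to keep it safe with a margin.
\begin{assumption}\label{ass:cbf}
The function $h:\R^n\to\R$ is continuously differentiable, and $\cC:=\{x\mid h(x)\ge0\}$ is a compact subset of $\Sx$. The policy $\pi:\cC\to\cU$ is differentiable and $L_\pi$-Lipschitz. For some $L_\alpha$-Lipschitz $\alpha\in\cK_\infty$ and some $\eta>0$,
\begin{equation}\label{eq:cbf}
\nabla h(x)\T\frs(x,\pi(x))+\alpha(h(x))\ge\eta
\end{equation}
at every $x\in\cC$. \stend
\end{assumption}
We take $\cC$ nonempty, since otherwise there is nothing to prove.

\subsection{Boundary Layer Dynamics}

When $(x,u)$ is held fixed, the deviation $\tz$ of the fast state from its equilibrium evolves, in the time $t/\epsilon$, along the vector field $\gbl(\tz,x,u):=g(\tz+\zeq(x,u),x,u)$.
\begin{assumption}\label{ass:bl}
A differentiable function $U:\R^p\to\R$ and constants $b_1,\dots,b_4>0$ satisfy
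\begin{subequations}
\begin{align}
b_1\norm{\tz}^2\le U(\tz)&\le b_2\norm{\tz}^2,\label{eq:Ua}\\
\nabla U(\tz)\T\gbl(\tz,x,u)&\le-b_3\norm{\tz}^2,\label{eq:Ub}\\
\norm{\nabla U(\tz)}&\le b_4\norm{\tz}\label{eq:Uc}
\end{align}
\end{subequations}
at every $(\tz,x,u)\in\R^p\times\Sx\times\cU$. \stend
\end{assumption}
Differentiability of $U$ is implicit in~\cite{source}, where its gradient is used at every point. As there, neither $\nabla U$ nor $\nabla\pi$ is assumed continuous.

\section{Safety under Timescale Separation: Main Result}
\label{sec:main}

Let $\zp(x):=\zeq(x,\pi(x))$. From now on, $\tz$ abbreviates $z-\zp(x)$. Define
\[
V(x,z):=h(x)-U(\tz),\qquad \Cf:=\{(x,z)\in\cC\times\R^p\mid V(x,z)\ge0\},
\]
and note that $\Cf\subseteq\Sx\times\R^p$. The closed loop is
\begin{equation}\label{eq:loop}
\dot x=f_\pi:=f(x,z,\pi(x)),\qquad \epsilon\dot z=g_\pi:=g(z,x,\pi(x)),
\end{equation}
and $\dot V$ denotes the Lie derivative of $V$ along~\eqref{eq:loop}, a function on $\cC\times\R^p$. The first assertion below is~\cite[Thm.~1]{source}. The second is the strict form of the inequality reached in its proof.

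\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:lip}--\ref{ass:bl}, there is $\bar\epsilon>0$ such that $\Cf$ is forward invariant for~\eqref{eq:loop} whenever $0<\epsilon<\bar\epsilon$. For these $\epsilon$, the inequality
\begin{equation}\label{eq:strict}
\dot V+\alpha(V)>0
\end{equation}
holds on $\Cf$. \stend
\end{theorem}
Appendix~\ref{app:main} contains the complete proof. It does not depend on the two by-products described next.

\paragraph{Size of the Threshold}
The proof gives a specific value of $\bar\epsilon$. With $L:=\sup_{\cC}\norm{\nabla\zp}$, set
\begin{equation}\label{eq:W}
W:=\nabla h(x)\T f_\pi+\alpha(V)-b_4L\norm{\tz}\norm{f_\pi},\qquad
\cD:=\{(x,z)\in\Cf\mid W\le0\}.
\end{equation}
Then one can take
\begin{equation}\label{eq:threshold}
\bar\epsilon=\frac1M,\qquad M:=\max_{\cD}\frac{-W}{b_3\norm{\tz}^2}.
\end{equation}
We set $M:=0$ if $\cD$ is empty. When $M=0$, every $\epsilon>0$ is allowed.

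To compare this value with~\cite{source}, let $L_h:=\max_{\cC}\norm{\nabla h}$, $L_{\mathrm{rs}}:=\max_{x\in\cC}\norm{\frs(x,\pi(x))}$, and
\[
K_1:=L_hL_f+b_4LL_{\mathrm{rs}},\qquad K_2:=b_4LL_f,\qquad
A:=\frac{K_1^2}{4\eta}+K_2,\qquad B:=L_\alpha b_2.
\]
The threshold in the appendix of~\cite{source} depends on a parameter $\nu\in(0,1)$ and equals $\bar\epsilon_\nu:=\min\{\nu b_3/A,\,(1-\nu)b_3/B\}$.
\begin{proposition}\label{prop:threshold}
Under Assumptions~\ref{ass:lip}--\ref{ass:bl}, the value~\eqref{eq:threshold} satisfies $\bar\epsilon\ge b_3/(A+B)\ge\bar\epsilon_\nu$ for every $\nu\in(0,1)$. \stend
\end{proposition}
This is proved in Appendix~\ref{app:threshold}.

\paragraph{Hypotheses the Proof Does Not Use}
The constants $L_f$, $L_\alpha$, and $b_2$, which enter the original estimates, play no role in Appendix~\ref{app:main}. Neither does the exponential rate of the fast dynamics.
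\begin{proposition}\label{prop:weak}
Let $f$ and $g$ be locally Lipschitz, and let Assumptions~\ref{ass:eq} and~\ref{ass:cbf} hold, with $\alpha$ not necessarily Lipschitz. Let $U$ be differentiable, positive definite, and radially unbounded. Suppose that continuous positive definite functions $\sigma,\rho:\R^p\to\R_+$ satisfy
\[
\nabla U(\tz)\T g_\pi\le-\sigma(\tz),\qquad\norm{\nabla U(\tz)}\le\rho(\tz)
\]
on $\cC\times\R^p$. Then the conclusions of Theorem~\ref{th:main} hold. \stend
\end{proposition}
Appendix~\ref{app:weak} lists the substitutions needed in the proof.

\section{Worked Example}
\label{sec:example}

Take the planar system $\dot x=z-x$, $\epsilon\dot z=u+x-z$ of~\cite[Sec.~V]{source}, for which $\zeq(x,u)=u+x$. Choose $h(x)=1-x^2$, $\pi(x)=-x$, and $U(\tz)=\tz^2$. The assumptions hold with $\Sx=[-1,1]$, $\cU=\R$, $\alpha(s)=2s$, $\eta=2$, $b_1=b_2=1$, and $b_3=b_4=2$.

Here $\zp=0$, the set $\Cf$ is the unit disc, and $W=2(1-xz-z^2)$. At points of the disc with $z\ne0$,
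\[
\frac{-W}{b_3z^2}=\frac{xz+z^2-1}{z^2}\le\frac xz-\frac{x^2}{z^2}\le\frac14,
\]
with equality at $(x,z)=(1,2)/\sqrt5$. Thus~\eqref{eq:threshold} gives $\bar\epsilon=4$. At the same point, $V=0$ and $\dot V=\frac25(4/\epsilon-1)$. Invariance therefore fails for every $\epsilon>4$, and the threshold is exact. With the same data and $L_f=\sqrt2$, we have $A=1$ and $B=2$, so the largest value of $\bar\epsilon_\nu$ is $2/3$.

If the fast equation is changed to $\epsilon\dot z=(u+x-z)^3$, it is neither globally Lipschitz nor exponentially stable. Proposition~\ref{prop:weak}, with $\sigma(\tz)=2\tz^4$ and $\rho(\tz)=2|\tz|$, shows that the disc is still forward invariant for small $\epsilon$.

\section{Conclusions}

The safety-lifting theorem of~\cite{source} follows from a sign argument on a compact set. The reduced-order margin makes the barrier inequality strict on the equilibrium manifold, hence near it, and the fast decay dominates elsewhere when $\epsilon$ is small. No estimate of the mismatch between the full and reduced vector fields is needed, and the certified range of $\epsilon$ contains the original one.

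\appendix

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

We obtain~\eqref{eq:strict} from compactness and then rule out a first exit from $\Cf$.

The set $\Cf$ is compact. Indeed, it is closed, $\zp$ is continuous on the compact set $\cC$, and $U(\tz)\le\max_{\cC}h$ on $\Cf$, which bounds $\tz$ by~\eqref{eq:Ua}. The constant $L=\sup_{\cC}\norm{\nabla\zp}$ is finite, because $\nabla\zeq$ is bounded on the compact graph of $\pi$ and $\norm{\nabla\pi}\le L_\pi$.\footnote{This bound also holds where $h(x)=0$. There $\nabla h(x)\ne0$ by~\eqref{eq:cbf}, and every direction $v$ with $\nabla h(x)\T v>0$ enters $\cC$. So $\norm{\nabla\pi(x)v}\le L_\pi\norm{v}$ for these $v$, and for all $v$ by symmetry and continuity.}

\emph{The barrier inequality.}
On $\Cf$, the chain rule and the bounds~\eqref{eq:Ub} and~\eqref{eq:Uc} give
\begin{align}
\dot V+\alpha(V)
&=\nabla h(x)\T f_\pi+\alpha(V)+\nabla U(\tz)\T\nabla\zp(x)f_\pi-\frac1\epsilon\nabla U(\tz)\T g_\pi\notag\\
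&\ge\underbrace{\nabla h(x)\T f_\pi+\alpha(V)-b_4L\norm{\tz}\norm{f_\pi}}_{W}+\frac{b_3}{\epsilon}\norm{\tz}^2.\label{eq:key}
\end{align}
The function $W$ is continuous and does not depend on $\epsilon$. Where $\tz=0$, it equals the left-hand side of~\eqref{eq:cbf}, so it is positive. Hence $\tz\ne0$ on the compact set $\cD=\Cf\cap\{W\le0\}$, and the continuous function $-W/(b_3\norm{\tz}^2)$ has a finite maximum $M\ge0$ there ($M=0$ if $\cD$ is empty).

Fix $\epsilon>0$ with $1/\epsilon>M$. On $\cD$, the right-hand side of~\eqref{eq:key} is at least $(1/\epsilon-M)b_3\norm{\tz}^2>0$. On the rest of $\Cf$, it is at least $W>0$. This proves~\eqref{eq:strict}.

\emph{No first exit.}
Extend $\pi$ to $\R^n$ by (F1). By (F2) and compactness, it suffices to show that no solution leaves $\Cf$, which also makes the choice of extension irrelevant.

Suppose that a solution starts in $\Cf$ and leaves it. Let $T$ be the infimum of the times at which it is outside. Since $\Cf$ is closed, the state at time $T$ belongs to $\Cf$, so $h(x(T))\ge U(\tz(T))\ge0$. If $h(x(T))=0$, then $\tz(T)=0$, and by~\eqref{eq:cbf} the derivative of $h(x(t))$ at $T$ is at least $\eta$. In either case, Lemma~\ref{lem:sign} shows that $x(t)\in\cC$ on some interval $[T,T+\delta]$.

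On this interval $V(x(t),z(t))$ is defined, and its right derivative at $T$ is $\dot V$. If $V=0$ at time $T$, then $\dot V>0$ by~\eqref{eq:strict}. By Lemma~\ref{lem:sign} again, the solution stays in $\Cf$ for some time after $T$. This contradicts the definition of $T$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:threshold}}
\label{app:threshold}

We apply the Lipschitz estimates of~\cite{source} to $W$. On $\Cf$, with $r:=\norm{\tz}$, Assumptions~\ref{ass:lip} and~\ref{ass:cbf} and the bound~\eqref{eq:Ua} give
\[
\nabla h\T f_\pi+\alpha(h)\ge\eta-L_hL_fr,\qquad
\norm{f_\pi}\le L_{\mathrm{rs}}+L_fr,\qquad
\alpha(h)-\alpha(V)\le Br^2.
\]
Therefore
\[
-W\le K_1r-\eta+(K_2+B)r^2\le(A+B)r^2,
\]
where the last step uses $(K_1r-2\eta)^2\ge0$. So $M\le(A+B)/b_3$, which is the first inequality. The second follows by adding $A\bar\epsilon_\nu\le\nu b_3$ and $B\bar\epsilon_\nu\le(1-\nu)b_3$. \hfill$\blacksquare$

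\subsection{Proof of Proposition~\ref{prop:weak}}
\label{app:weak}

In Appendix~\ref{app:main}, replace $b_3\norm{\tz}^2$ by $\sigma(\tz)$ and $b_4\norm{\tz}$ by $\rho(\tz)$. The argument needs only that these functions are continuous and positive definite. It uses~\eqref{eq:Ua} only through positive definiteness and radial unboundedness of $U$. It uses Assumption~\ref{ass:lip} only for continuity of $f$ and for (F2). Of $\alpha$, it uses only continuity and $\alpha(0)=0$. Every step thus remains valid. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{ames}
A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{European Control Conference}, 2019, pp. 3420--3431.

\bibitem{survey}
M.~H. Cohen, T.~G. Molnar, and A.~D. Ames, ``Safety-critical control for autonomous systems: Control barrier functions via reduced-order models,'' \emph{Annual Reviews in Control}, vol.~57, 2024.

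\bibitem{molnar}
T.~G. Molnar, R.~K. Cosner, A.~W. Singletary, W.~Ubellacker, and A.~D. Ames, ``Model-free safety-critical control for robotic systems,'' \emph{IEEE Robotics and Automation Letters}, vol.~7, no.~2, pp. 944--951, 2022.

\bibitem{taylor}
A.~J. Taylor, P.~Ong, T.~G. Molnar, and A.~D. Ames, ``Safe backstepping with control barrier functions,'' arXiv:2204.00653, 2022.

\bibitem{cohen}
M.~H. Cohen, N.~Csomay-Shanklin, W.~D. Compton, T.~G. Molnar, and A.~D. Ames, ``Safety-critical controller synthesis with reduced-order models,'' arXiv:2411.16479, 2024.

\bibitem{morphisms}
A.~D. Ames, J.~Moeller, M.~de~Sa, and P.~Tabuada, ``Safety of layered control systems via control barrier morphisms,'' arXiv:2610.38108, 2026.

\bibitem{dallanese}
E.~Dall'Anese, ``Local safety filters for networked systems via two-time-scale design,'' arXiv:2603.03632, 2026.

\bibitem{kk}
P.~Krishnamurthy and F.~Khorrami, ``Adaptive control barrier functions for nonlinear singularly perturbed systems,'' arXiv:2611.34866, 2026.

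\bibitem{source}
S.~Di~Gregorio, G.~Carnevale, and G.~Notarstefano, ``Safe control of feedback-interconnected systems via singular perturbations,'' arXiv:2604.02132, 2026.

\bibitem{extended}
S.~Di~Gregorio, G.~Carnevale, and G.~Notarstefano, ``Singular perturbations for control systems safety,'' arXiv:2611.01266, 2026.

\bibitem{finsler}
P.~Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' \emph{Commentarii Mathematici Helvetici}, vol.~9, pp. 188--192, 1936/37.

\bibitem{debreu}
G.~Debreu, ``Definite and semidefinite quadratic forms,'' \emph{Econometrica}, vol.~20, no.~2, pp. 295--300, 1952.

\bibitem{teel}
A.~Teel and L.~Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM Journal on Control and Optimization}, vol.~33, no.~5, pp. 1443--1488, 1995.

\bibitem{blanchini}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, no.~11, pp. 1747--1767, 1999.

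\bibitem{mcshane}
E.~J. McShane, ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, vol.~40, pp. 837--842, 1934.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
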